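# THE PRICE OF CHANNEL MEMORY IN UNIVERSAL DISCRETE DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal denoiser competes, on a block of $n$ symbols, with the best sliding-window rule of radius $k$. On every invertible $M$-ary memoryless channel this is possible for $k\sim a\log_M n$ with any $a<1/2$. For additive noise with memory, the guarantee of Zhang and Weissman requires $kM^{12k}(\Gamma_k+1)^2=o(n)$, where $\Gamma_k$ is the largest absolute entry of the inverse channel matrix for $2k+1$ symbols. We show that the dependence on $\Gamma_k$ is unavoidable over their class of channels. For every $M\ge2$ and every sequence $k_n\to\infty$ with $k_n=o(n)$, however slowly it grows, we construct a stationary, exponentially $\beta$-mixing noise with invertible channel matrices under which every denoiser has worst-case Hamming regret bounded away from zero against windows of radius $k_n$. The same construction shows that the exponent $2$ cannot be lowered, whatever function of $k$ replaces $kM^{12k}$. In the other direction, if the noise is the sum of a stationary finitely dependent process and an independent i.i.d. process of full support, invertibility alone gives the memoryless range of context lengths.

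## 1. Introduction

The discrete universal denoiser (DUDE) of [9] asymptotically matches the best sliding-window rule chosen with knowledge of the clean signal. Its context length may grow at a rate that depends only on the alphabet size, and the conditioning of the memoryless channel affects only constants. Zhang and Weissman [10] extended the scheme to stationary mixing noise. Efficient implementations were studied in [2], and the causal problem for hidden Markov noise in [5]. The closest earlier lower bound is that of Viswanathan and Ordentlich [8], who showed for memoryless channels that the regret is at least of order $c^k/\sqrt n$.

In [10] the admissible context length depends on the inverse of the channel matrix of a whole window. It is not evident that it should. That inverse is typically exponentially large for memoryless channels too, and there it does not restrict the growth rate at all. In this work we prove that with memory the restriction is real, for every denoising scheme. We know of no earlier lower bound that separates channels with memory from memoryless channels in this respect.

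Section 2 gives the setting, the idea of the construction, and the main result with its consequences. The noise is constructed in Section 3, and the lower bound is proved in Section 4. Section 5 identifies a class of channels with memory for which the inverse can be dropped from the condition of [10]. Section 6 lists what remains open. The mixing and invertibility of the noise are verified in the appendices.

## 2. Limits on the Context Length

### 2-A. Problem Setting

Let $\mathcal A=\{0,\dots,M-1\}$, $M\ge 2$, with arithmetic modulo $M$. We observe $Z_i=x_i+N_i$ for $1\le i\le n$, where $x^n$ is an individual sequence and $N$ is a stationary process of known law. For a loss function $\Lambda\ge0$ and a denoiser $\hat X^n:\mathcal A^n\to\mathcal A^n$, put

$$L_{\hat X^n}(x^n,z^n)=\frac1n\sum_{i=1}^n\Lambda\big(x_i,\hat X_i(z^n)\big),\qquad D_k(x^n,z^n)=\min_f\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda\big(x_i,f(z_{i-k}^{i+k})\big).$$

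The minimax regret is

$$R(n,k)=\min_{\hat X^n}\max_{x^n}E\big[L_{\hat X^n}(x^n,Z^n)-D_k(x^n,Z^n)\big].$$

Except in Section 5, $\Lambda$ is the Hamming loss.

The channel matrix $\Pi_{-k}^k$ has entries $P(N_{-k}^k=z-x)$ for $x,z\in\mathcal A^{2k+1}$. We call the noise *invertible* if all these matrices are non-singular, and write $\Gamma_k$ for the largest absolute value of an entry of $(\Pi_{-k}^k)^{-1}$. For finitely supported $v\in\mathcal A^{\mathbb Z}$, let

$$\chi_v(u)=\exp\Big(\frac{2\pi\sqrt{-1}}{M}\sum_jv_ju_j\Big),\qquad \phi(v)=E\chi_v(N).$$

The characters $\chi_v$ with $v$ supported in $[-k,k]$ diagonalize $\Pi_{-k}^k$, with eigenvalues $\phi(v)$ (cf. [10, Theorem 4]). Fourier inversion gives

$$\Gamma_k\le\max\{1/|\phi(v)|:\ \operatorname{supp}v\subseteq[-k,k]\}.\tag{1}$$

The mixing coefficient $\beta_t$ is the expected total variation distance between the conditional law of $N_t^\infty$ given $N_{-\infty}^0$ and its unconditional law. It dominates the $\alpha$-mixing coefficient.

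For invertible noise with summable $\alpha$-mixing coefficients, [10, Theorem 1 and (16)] gives denoisers with $L_{\hat X^n}-D_{k_n}\to0$ in probability, uniformly in $x^n$, provided that $k_n\to\infty$ and

$$k_nM^{12k_n}(\Gamma_{k_n}+1)^2=o(n).\tag{2}$$

Since the loss is bounded, $\limsup R(n,k_n)>0$ rules out this conclusion for every sequence of denoisers.

### 2-B. Idea of the Construction

We need one fixed channel that causes a constant regret at arbitrarily large scales. Rare long noise patterns can make $\Gamma_k$ large, but they touch a vanishing fraction of the symbols. The ambiguity must therefore be spread over ordinary positions, and we use a code to spread it.

Our noise acts as an erasure channel that reports where its erasures are. Occasionally it erases a long stretch and then leaves an equally long stretch readable. The signal lies in an unknown coset of a convolutional code. The code is chosen so that the parity checks revealed by each readable stretch are exactly used up in recovering the preceding erasures. A rule that knows the coset can then correct a constant fraction of all symbols, while no check is left over from which to learn the coset.

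Each readable stretch is covered by a mask that the noise has described in advance. For stretches too long for its code, the signal hides part of this description. The coset then leaks only through a small bias $\delta$ in the mask, and detecting that bias takes about $\delta^{-2}$ observations. The same bias makes the noise invertible, with $\Gamma_k\lesssim\delta^{-1}$ up to a factor exponential in $k$.

Hiding a secret in a coset comes from wiretap coding [6]. Erasure decoding through invertible minors of a Toeplitz matrix is standard for convolutional codes; see [7]. We need exact hiding and exact decoding to hold together, at every alignment and every scale.

### 2-C. Main Result

**THEOREM 1.** *For each $M\ge2$ there are $c>0$ and an integer $C\ge2$ with the following property. For every nondecreasing $F:\{1,2,\dots\}\to[1,\infty)$ there is a stationary $\mathcal A$-valued noise such that:*

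1. *$\beta_t\le C\exp(-ct)$ for all $t\ge1$.*
2. *The noise is invertible, and $\Gamma_k\le C^kF(k)$ for all $k\ge1$.*
3. *Under Hamming loss, $R(n,k)\ge c$ for all positive integers $h,k,n$ with $k\ge Ch$ and $Ck\le n\le F(h)^2$.*

Each such noise satisfies Assumption 1 of [10]. The first consequence is that no growth rate of the context length is safe under that assumption, even when the mixing rate is fixed.

**COROLLARY 1.** *If $k_n\to\infty$ and $k_n=o(n)$, there is a stationary invertible noise with $\beta_t\le C\exp(-ct)$ for which $R(n,k_n)\ge c$ for all large $n$.*

*Proof.* Let $F(h)=\max(\{1\}\cup\{n:k_n<C(h+1)\})$, and apply item 3 with $h=\lfloor k_n/C\rfloor$. □

The second is that the quantity $\Gamma_k^2$ in (2) cannot be reduced by more than a factor exponential in $k$.

**COROLLARY 2.** *For every positive function $G$ there are a stationary invertible noise with $\beta_t\le C\exp(-ct)$ and a sequence $k_n\to\infty$ such that*

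$$G(k_n)=o(n),\qquad \Gamma_{k_n}^2\le C^{2k_n}n\ \text{ for large }n,\qquad \limsup_n R(n,k_n)\ge c.$$

*In particular, for no positive function $H$ and no $\varepsilon\in(0,2)$ can (2) be replaced by $H(k_n)(\Gamma_{k_n}+1)^{2-\varepsilon}=o(n)$.*

*Proof.* Let $h_j=(2C)^j$ and $\kappa_j=Ch_j$ for $j\ge0$. Choose increasing integers $F_j$ such that $n_j=F_j^2\ge\max\{C\kappa_j,\,jG(\kappa_j)\}$. Set $F=F_j$ on $[h_j,h_{j+1})$, an interval that contains $\kappa_j$, and set $k_n=\kappa_j$ for $n_j\le n<n_{j+1}$. Then $G(k_n)=o(n)$. Item 2 gives the bound on $\Gamma_{k_n}$, and item 3 gives $R(n_j,\kappa_j)\ge c$. For the last assertion take $G(k)=(H(k)C^{2k})^{2/\varepsilon}$. □

Two examples show how closely Theorem 1 matches (2).

**EXAMPLE 1** (Exponentially growing inverse). Let $F(k)=\exp(\gamma k)$ with $\gamma\ge1$. Then (2) holds for $k_n=\lfloor a\gamma^{-1}\log n\rfloor$, with $a>0$ depending only on $M$. Every denoiser fails at $k_n=C\lceil\gamma^{-1}\log n\rceil$. So even when logarithmic contexts are possible, the best constant can be arbitrarily small.

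**EXAMPLE 2** (Sublogarithmic contexts). Let $F(k)=\exp(k^p)$ with $p>1$. Then (2) holds for $k_n=\lfloor a(\log n)^{1/p}\rfloor$ with small $a>0$, and every denoiser fails at $k_n=C\lceil(\log n)^{1/p}\rceil$.

In both examples the scheme of [10] attains the largest possible context length up to a constant factor.

## 3. Construction of the Noise

### 3-A. Parameters

Put $w=100M$ and $\eta=1/(2000w)$. Let $B$ be a sufficiently large integer depending only on $M$, and put $A=B/\eta$. For $h\ge1$ define

$$m_h=(4B+12A+4)wh,\qquad r_h=6h+3,\qquad d_h=r_hw/2.$$

The *$h$-grid* is a fixed tiling of $\mathbb Z$ by *blocks* of length $m_h$. Each block consists, in order, of:

- a *curtain* of length $4Bwh$;
- a *margin* of length $2wh$;
- a *data zone* of length $12Awh$;
- a second margin of length $2wh$.

Curtains occupy a fraction at most $\eta$ of the positions. The grids will describe the signal. They enter the noise only through the following lemma.

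**LEMMA 1.** *For every $e\ge1$ there is a $d_e\times3m_e$ matrix $Q_e$ over $\mathcal A$ whose columns in each of the following index sets generate $\mathcal A^{d_e}$:*

1. *The first $m_e$ indices, and likewise the last $m_e$ indices.*
2. *For any $h\le e$ and any placement in $\mathbb Z$ of $3m_e$ adjacent intervals of length $2w$, the indices of the intervals lying inside curtains of the $h$-grid.*

*Proof.* In item 2 the intervals cover at least $6we/h-2\ge e/h$ whole blocks. The curtain of each such block contains at least $2Bh-1\ge Bh$ intervals. Thus every set in the statement has at least $Be$ elements. There are at most $2+m_1e^2$ such sets, since only the placement modulo $m_h$ matters.

Choose $Q_e$ uniformly at random. A set of columns fails to generate only if some nontrivial character equals $1$ on all of them. For each set this has probability at most $M^{d_e}2^{-Be}$. The total failure probability is therefore at most $(2+m_1e^2)M^{5we}2^{-Be}$. As $m_1$ is linear in $B$, this is less than $1$ for every $e$ once $B$ is large. □

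### 3-B. Packets

The *comb* with *teeth* $\xi\in\mathcal A^d$ is the word $(0,\xi_1,0,\xi_2,\dots,0,\xi_d)$. A *random comb* has i.i.d. uniform teeth, independent of everything else.

The *label* of $a\in\{0,\dots,M-1\}$ is the following word of length $w$, where exponents denote repetition:

$$\underbrace{0\,1^{2+a}\,0}_{\text{marker}}\ \ 0\ \ \underbrace{0\,1^{2+M+a}\,0}_{\text{marker}}\ \ 0\cdots0.$$

Both markers lie within its first $7M$ positions. Either marker, together with its location, determines $a$ and the location of the label.

A *carrier* with *payload* $a$ is a random comb of length $w$ followed by the label of $a$. There are two kinds of packets.

- A *short packet* is a carrier with payload $0$, either alone or followed by one extra $0$. These two types have lengths $2w$ and $2w+1$.
- A *long packet of level $e\ge1$* has three parts. It begins with $3m_e$ carriers, with payload vector $\mathbf a$. Next comes its *burst*, a random comb of length $r_ew$. Last comes its *mask*, the comb of length $r_ew$ with teeth $Q_e\mathbf a$.

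In a packet of level $e$, the vector $\mathbf a$ is uniform on $\mathcal A^{3m_e}$ with probability $1-\delta_e$, and uniform on $\ker Q_e$ with probability $\delta_e$. The biases satisfy

$$0\le\delta_e\le\Delta_e:=\eta M^{-d_e}/F(e).\tag{3}$$

### 3-C. The Noise Process

A packet of level $e$ has length $\ell_e=6wm_e+2r_ew=O(e)$. Give this level probability $\pi_e=\varepsilon_02^{-e}$, where $\varepsilon_0$ is fixed by $\sum_e\pi_e\ell_e=\eta$. Split the remaining probability equally between the two short types. Let $\bar\ell$ be the mean packet length.

The noise $N$ is the stationary version of a concatenation of i.i.d. packets. Thus a packet type of probability $\pi$ starts at any given position with probability $\pi/\bar\ell$. The *layout* is the list of the positions and types of all packets. Given the layout, different packets have independent contents. A fixed position lies in a long packet with probability at most $\eta$.

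**LEMMA 2.** *For all biases satisfying (3), $\beta_t\le C\exp(-ct)$, with positive constants depending only on $M$.*

**LEMMA 3.** *The biases can be chosen, subject to (3), so that $N$ is invertible and $\Gamma_k\le C^kF(k)$ for all $k\ge1$, with $C$ depending only on $M$.*

These lemmas are proved in Appendices A and B. They give items 1 and 2 of Theorem 1.

## 4. The Lower Bound

Fix $h\ge1$ and write $m=m_h$ and $J=2Ah$. Blocks, curtains and data zones now refer to the $h$-grid. Call a long packet *low* if its level is less than $h$, and *high* otherwise.

In Subsections 4-A to 4-D we work with the modified noise in which $\delta_e=0$ for all $e\ge h$. The true biases are restored in Subsection 4-E.

### 4-A. The Source

Let $g_t=\frac1{t+1}\binom{2t}t$ be the Catalan numbers. We use the classical identities (see [1])

$$\det(g_{i+j})_{0\le i,j<y}=\det(g_{i+j+1})_{0\le i,j<y}=1\qquad(y\ge1).\tag{4}$$

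In particular, these matrices are invertible modulo every $M$.

Divide a data zone into $6J$ cells of length $w$. The first two positions of a cell form a *pair*, whose *value* is the sum of its two symbols. Number the pairs from $0$, and call pairs $6j,\dots,6j+5$ *frame $j$*.

For $s=(s_0,\dots,s_{J-1})\in\mathcal A^J$, let $\mathcal C_s$ be the set of words on the data zone that vanish outside the pairs and satisfy two conditions in every frame $j$:

- The first three pairs have a common value, denoted $Y_j$.
- The values of the last three pairs sum to $s_j+\sum_{l=0}^jg_{j-l}Y_l$.

Each $\mathcal C_s$ is a coset of the group $\mathcal C_0$.

Draw a key $S\in\mathcal A^J$ with $S_j=0$ for $j<J/2$ and the remaining coordinates i.i.d. uniform. Given $S$, let $X^\circ$ have independent blocks. In each block it is i.i.d. uniform on the curtain, zero on the margins, and independently uniform on $\mathcal C_S$ in the data zone.

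Finally, let $\Theta$ be an independent $m$-periodic sequence whose period is uniform on $\mathcal A^m$. It will let a sliding-window rule locate the grid. The source is $X=X^\circ+\Theta$, and $(S,X^\circ,\Theta)$ is independent of the noise. Write $Z=X+N$ and $Z^\circ=X^\circ+N$, both indexed by all of $\mathbb Z$.

### 4-B. The Key Is Hidden

Let $\Omega$ consist of the layout and all payloads, except the payloads of those carriers of high packets that lie inside a curtain. Call the random combs and the masks of high packets *free combs*, and call their teeth *free positions*.

By item 2 of Lemma 1, given $\Omega$, the teeth of every high mask are i.i.d. uniform. The omitted payloads affect nothing else outside the curtains. Hence:

> **(∗)** Given $\Omega$, the noise outside the curtains is i.i.d. uniform at the free positions and known at all other positions.

On the curtains, $Z^\circ$ is i.i.d. uniform and independent of $(N,\Omega,S)$ and the rest of $X^\circ$. So the curtains carry no further information.

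Fix a data zone, and extend its pairs and frames periodically to all integer indices. The added ones serve only for bookkeeping. Call a pair *erased* if it contains a free position. Every comb starts with a non-tooth and ends with a tooth. Therefore a pair is erased exactly when it begins in a free comb, and it then contains exactly one free position.

Call a frame *lost* if its first three pairs are all erased, and *exposed* if none of its last three pairs is erased. For a low packet $p$, of level $e$, let $I_p$ be the set of frames whose first three pairs begin in the burst of $p$. These frames are lost. Put $I_p'=I_p+e$.

**LEMMA 4.**

1. *The exposed frames are exactly the members of the sets $I_p'$.*
2. *Each matrix $(g_{j-l})_{j\in I_p',\,l\in I_p}$ is invertible modulo $M$.*
3. *If the low packet $q$ comes after $p$, then $\min I_q>\max I_p'$.*

*Proof.* A maximal interval outside the free combs is a label, a label followed by an extra zero, or a low mask. Free combs have length at least $w$, so consecutive unerased pairs begin in the same such interval. Three of them span $2w+1>w+1$ positions, so they must begin in a low mask.

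The mask of $p$ is its burst shifted by exactly $6e+3$ cells. This shift takes the first three pairs of frame $l$ to the last three pairs of frame $l+e$. That proves item 1.

Exactly $6e+3$ consecutive pairs begin in the burst. Hence $I_p$ is an interval of $y$ integers, where $y=e$ or $y=e+1$. Reversing the columns of the matrix in item 2 gives $(g_{e-y+1+i+j})_{0\le i,j<y}$, which is one of the matrices in (4).

Finally, if $l\in I_q$ and $j\in I_p'$, then pair $6l$ comes after pair $6j+5$. Thus $l>j$. □

**LEMMA 5.** *The key $S$ is independent of $(Z,\Theta,\Omega)$.*

*Proof.* Condition on $\Omega$ and on $S=s$. For a given data zone, let $V$ be the group of words supported on its free positions. By (∗), the restriction of $Z^\circ$ to this zone is a known word plus a uniform element of $\mathcal C_s+V$. Different zones are independent. They are also independent of the margins and curtains, whose law does not involve $s$. It thus suffices to find a word in $\mathcal C_s\cap V$, since then $\mathcal C_s+V=\mathcal C_0+V$.

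Put $s_j=0$ for $j\ge J$. We first find $(Y_l)_{l\ge0}$, vanishing outside the sets $I_p$, such that

$$s_j+\sum_{l=0}^jg_{j-l}Y_l=0\quad\text{for every exposed }j\ge0.\tag{5}$$

Take the low packets with $I_p\subseteq[0,\infty)$ in order of time, and set $Y_l=0$ outside their sets $I_p$. For each of these packets, item 2 of Lemma 4 lets us choose $(Y_l)_{l\in I_p}$ so that (5) holds on $I_p'$. By item 3, later choices do not disturb these equations.

Any other exposed $j\ge0$ lies in some $I_p'$ for which $I_p$ contains a negative index. Since $p$ has level $e<h$, we have $j\le2e-1<J/2$, so $s_j=0$. Moreover $Y_l=0$ for all $l\le j$, by item 3. Hence (5) holds for this $j$ too.

Now form a word on the data zone. In each lost frame $l$, put $Y_l$ at the free position of each of the first three pairs. In each unexposed frame $j$, put $s_j+\sum_{l=0}^jg_{j-l}Y_l$ at one free position of the last three pairs. Put zero elsewhere. By (5), this word lies in $\mathcal C_s\cap V$. □

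### 4-C. The Loss of an Arbitrary Denoiser

Let $b_i$ be the least possible probability of error in estimating $X_i$ from $(Z,\Theta,\Omega,S)$. This sequence has period $m$. Denote its average by $\bar b$.

Call a block *good* if the positions immediately before and after its data zone both belong to short packets. A block is good with probability at least $1-2\eta$. In a good block, every long packet that meets the data zone is contained in it. Such a packet is low, since high packets are longer than $m$.

**LEMMA 6.** *Every denoiser satisfies $EL_{\hat X^n}(X^n,Z^n)\ge\bar b+35\eta-m/n$.*

*Proof.* Consider a good block. Every free comb meeting its data zone is followed by at least $w$ positions outside the free combs. So consecutive erased pairs in the zone begin in the same comb. The comb of a carrier contains the beginning of just one pair. Consequently every lost frame of the zone belongs to $I_p$ for a low packet $p$ inside the zone, and then both $I_p$ and $I_p'$ lie in $[0,J)$.

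It follows that $Y_0,\dots,Y_{J-1}$ are determined by $Z^\circ$, $\Omega$ and the key symbols $S_j$ of the exposed frames. Indeed, $Y_l$ is read directly unless frame $l$ is lost. For exposed $j$, the sum $\sum_{l=0}^jg_{j-l}Y_l$ is known. Items 2 and 3 of Lemma 4 then recover the lost values, one packet at a time.

Suppose that $J/2\le j<J$ and that pair $6j+4$ of a good block begins in the comb of a short packet. Call the free position $i$ of this pair *critical*. Pairs $6j+3$ and $6j+5$ are then unerased, and frame $j$ is not exposed. The definition of $\mathcal C_S$ gives

$$X_i=S_j+\text{a function of }\big(Z,\Theta,\Omega,(S_{j'})_{j'\ne j}\big).$$

Thus $X_i$ is determined by $(Z,\Theta,\Omega,S)$, whereas by Lemma 5 it is uniform given $(Z,\Theta,\Omega)$. Whether $i$ is critical is determined by $\Omega$. Splitting according to this event, we obtain

$$P(\hat X_i\ne X_i)\ge b_i+\tfrac12P(i\text{ is critical}).\tag{6}$$

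Each of the last $J/2$ frames contains a critical position with probability at least

$$(1-\eta)\frac w{2w+1}-2\eta\ge0.49.$$

Since $m\le7wJ$, the last term in (6) has average at least $0.49/(28w)=35\eta$ over a period. Averaging over $n$ consecutive positions instead changes the bound by at most $m/n$. □

### 4-D. The Loss of the Best Sliding-Window Rule

**LEMMA 7.** *If $k\ge m$ and $n>2k$, then $ED_k(X^n,Z^n)\le\bar b+14\eta+m/(n-2k)$.*

*Proof.* The minimum defining $D_k$ is taken separately for each realization, so we may use a rule that depends on $S$ and $\Theta$. The rule has three steps.

*Step 1: locating the grid.* At position $i$, compute for each residue $u$ modulo $m$

$$T_u=|\{0\le t<m:\ Z_{i+t}=\Theta_{u+t}\}|.$$

Estimate $i$ modulo $m$ by a maximizer.

For $u\equiv i$, the count $T_u$ is the number of zeros of $Z^\circ$ in $[i,i+m)$. By Markov's inequality, except with probability $10\eta$, long packets cover at most $0.1m$ positions of this interval. Complete short packets contribute at most $0.27m$ nonzero noise symbols, and incomplete ones at most $4w+2\le0.01m$. The word $X^\circ$ has at most $(\eta+2/w)m\le0.011m$ nonzero symbols there. Hence $T_u>0.6m$.

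For $u\not\equiv i$, condition on $Z^\circ$. Then $T_u$ has mean $m/M\le m/2$. It is a function of the $m$ independent symbols of $\Theta$, each of which changes it by at most $2$. McDiarmid's bounded differences inequality [3] gives $P(T_u\ge0.6m)\le\exp(-m/200)$.

Step 1 therefore fails with probability at most $10\eta+m\exp(-m/200)$, which is at most $11\eta$ when $B$ is large. When it succeeds, the rule knows $Z^\circ$ on the whole block containing $i$.

*Step 2: reading the noise.* Suppose this block is good. Call a position *clear* if it lies in a margin, or in the data zone but outside the pairs. At clear positions $Z^\circ=N$.

Outside the markers, $N$ never has two adjacent nonzero symbols. So every word $01^t0$ with $t\ge2$ seen on clear positions is a marker. Conversely, a carrier that meets the data zone lies within the zone and its margins. The first $7M$ positions of its label meet at most one pair of the zone. That pair cannot meet both markers, because they are not adjacent. At least one marker is therefore entirely clear.

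The rule thus finds the position and payload of every carrier meeting the data zone. Each maximal interval of the zone not covered by carriers is either a single extra zero or a burst followed by its mask. In the second case the length of the interval gives the level $e$. The preceding $3m_e$ payloads then give the teeth of the mask. The rule now knows the free positions of the zone and the noise at all its other positions.

*Step 3: estimating the symbol.* By (∗), given $(Z,\Theta,\Omega,S)$, the restriction of $X^\circ$ to the data zone is uniform on the words of $\mathcal C_S$ that agree with $Z^\circ-N$ at the non-free positions. The rule can compute this law, and it outputs a most likely value of $X_i$. In a margin it outputs $\Theta_i$, which is correct. In all other cases its output is arbitrary.

Outside the curtains, the error probability is at most $b_i+11\eta+2\eta$. The curtains occupy a fraction at most $\eta$ of a period. Averaging over the $n-2k$ positions proves the lemma. □

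### 4-E. Proof of Theorem 1

Only item 3 remains. Suppose that $k\ge m=m_1h$ and $(2+1/\eta)k\le n\le F(h)^2$. Under the modified noise, Lemmas 6 and 7 give, for every denoiser,

$$E\big[L_{\hat X^n}(X^n,Z^n)-D_k(X^n,Z^n)\big]\ge19\eta.\tag{7}$$

Now restore the biases. The law of the layout does not change. For a packet of level $e\ge h$, the $\chi^2$-divergence of the true payload law from the uniform law is

$$\delta_e^2(M^{d_e}-1)\le\eta^2/F(h)^2,$$

by (3) and the monotonicity of $F$. Given the layout, at most $n$ packets meet $[1,n]$, and they are independent. Relative entropy is bounded by $\chi^2$-divergence and is additive over independent components. So the relative entropy between the two laws of $N^n$ is at most $n\eta^2/F(h)^2\le\eta^2$. By Pinsker's inequality their total variation distance is at most $\eta$.

The random variable in (7) lies in $[-1,1]$. Its expectation under the true noise is therefore at least $17\eta$. As $X$ is independent of the noise, for each denoiser some individual sequence $x^n$ has expected regret at least $17\eta$. Taking $C$ large enough and $c$ small enough for this bound and for Lemmas 2 and 3 completes the proof. □

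## 5. A Class of Channels for Which the Inverse Is Irrelevant

A stationary process $N'$ is *$q$-dependent* if $(N_i')_{i\le0}$ and $(N_i')_{i>q}$ are independent. Finite sliding-window functions of i.i.d. variables are examples.

**THEOREM 2.** *Let $N=N'+N''$ be invertible, where $N'$ is stationary and $q$-dependent for some $q\ge1$, and $N''$ is an independent i.i.d. process giving positive probability to every letter. Then, for every loss function, $\limsup R(n,k_n)\le0$ whenever $k_n\to\infty$ and $k_nM^{2k_n}=o(n)$.*

Let $\nu$ be the law of $N$. For a measure $\theta$ on sequences, let $\theta_b$ be its restriction to the event that coordinate $0$ equals $b$. Write $*$ for convolution, $\|\cdot\|_1$ for total variation norm, and $\hat\theta(v)=\int\chi_v\,d\theta$. The following lemma replaces the inverse of $\Pi_{-k}^k$ by an operator that does not depend on $k$.

**LEMMA 8.** *Under the assumptions of Theorem 2, for every $\varepsilon>0$ and $b\in\mathcal A$ there is a signed measure $\tau^{(b)}$, carried by the words supported in one finite interval, with $\|\tau^{(b)}*\nu-\nu_b\|_1\le\varepsilon$.*

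*Proof.* For $1\le j\le T$, let $K_j=[(j-1)q+1,jq]$ and $K_{-j}=-K_j$. Let $U_j$ be the uniform law on words supported in $K_j$, and let $U_0$ be the point mass at the zero sequence. For a small $p\in(0,1)$, independent of $T$, the law of $N''$ on $K_j$ can be written as

$$(1-p)\rho_j+pU_j=\rho_j*\big((1-p)U_0+pU_j\big),$$

where $\rho_j$ is a probability law.

Hence $\nu=\theta*W$. Here $W$ is the convolution of the $2T$ measures $(1-p)U_0+pU_j$, and $\theta$ is the law of the noise when the law of $N''$ on each $K_j$ is replaced by $\rho_j$. Since $W$ leaves coordinate $0$ unchanged, also $\nu_b=\theta_b*W$.

Expand $W$. Let $W'$ be the sum of the terms that contain a factor $U_j$ with $j>0$ and a factor $U_{j'}$ with $j'<0$. Then $\|W-W'\|_1\le2(1-p)^T\le\varepsilon$ for large $T$. By invertibility we may define

$$\psi(v)=\frac{\widehat{\theta_b}(v)\,\widehat{W'}(v)}{\hat\theta(v)\,\widehat W(v)}.$$

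If $\widehat{W'}(v)\ne0$, then $v$ vanishes on some $K_{j'}$ and some $K_j$ with $j'<0<j$. Under $\theta$, the coordinates to the left of, between, and to the right of these two intervals form three independent families. The two outer factors therefore cancel in $\widehat{\theta_b}(v)/\hat\theta(v)$.

Thus $\psi(v)$ depends only on the restriction of $v$ to $[-Tq,Tq]$. Also $\psi(-v)=\overline{\psi(v)}$. So $\psi$ is the Fourier transform of a signed measure $\tau^{(b)}$ on the words supported in that interval. This measure satisfies $\tau^{(b)}*\nu=\theta_b*W'$, which proves the lemma. □

*Proof of Theorem 2.* Fix $\varepsilon$ and take $k\ge Tq$. Let $P_b(u)$ be the fraction of indices $k<i\le n-k$ with $Z_{i-k}^{i+k}=u$ and $N_i=b$. The sum $\hat P=\sum_bP_b$ is observable. If $\mu$ is the empirical law of the windows of $x^n$, then on $[-k,k]$ we have $EP_b=\mu*\nu_b$ and $E\hat P=\mu*\nu$.

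Windows whose centers are more than $2k+q$ apart are independent. Hence $\operatorname{Var}P_b(u)\le(4k+2q+1)EP_b(u)/(n-2k)$, and the Cauchy–Schwarz inequality gives

$$E\|P_b-EP_b\|_1\le\sigma:=\sqrt{\frac{(4k+2q+1)M^{2k+1}}{n-2k}}.$$

The same bound holds for $\hat P$. By Lemma 8,

$$E\|\tau^{(b)}*\hat P-P_b\|_1\le\varepsilon+(\|\tau^{(b)}\|_1+1)\sigma.$$

A sliding-window rule $f$ has loss $\sum_{b,u}P_b(u)\Lambda(u_0-b,f(u))$. Use the rule that minimizes this expression with $\tau^{(b)}*\hat P$ in place of $P_b$. With $\Lambda_{\max}=\max\Lambda$, we get

$$R(n,k)\le2\Lambda_{\max}\Big[M\varepsilon+\sigma\sum_b(\|\tau^{(b)}\|_1+1)+\frac kn\Big].$$

Put $k=k_n$, let $n\to\infty$, and then let $\varepsilon\to0$. □

## 6. Conclusion

Over the class of invertible mixing noises, the context-length condition of [10] is optimal up to its factor exponential in $k$. The squared norm of the inverse cannot be replaced by any smaller power, and no growth rate of the context length works for all channels in the class. This holds already for binary noise, Hamming loss and a fixed exponential mixing rate. For finitely dependent noise with an independent memoryless component of full support, the size of the inverse plays no role.

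We have not optimized the constants, and we have not determined the best replacement for $M^{12k}$ in (2). Our noise is built from packets of unbounded length. We do not know whether an invertible finite-state hidden Markov noise, such as the burst noise in the experiments of [10], can force a constant smaller than the memoryless $1/2$ in front of $\log_Mn$.

## Appendix A. Proof of Lemma 2

The packet length $\ell$ has an exponential tail, and its law depends only on $M$. It is aperiodic because it takes both values $2w$ and $2w+1$. Let $u_t$ be the probability that a packet starts at $t$, given that one starts at $0$. Kendall's renewal theorem [4, Theorem 15.1.1] states that, for an aperiodic length law with an exponential tail, $|u_t-1/\bar\ell|$ decays exponentially in $t$.

Condition on all packets up to and including the one that covers $0$. By convexity, it suffices to bound the expected total variation distance under this conditioning. Let $T$ be the start of the next packet. It has an exponential tail, so we may assume $T\le t/2$.

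For $0\le j\le t/4$, the conditional probability that the packet covering $t$ starts at $t-j$ is $u_{t-j-T}P(\ell>j)$. The unconditional probability is $P(\ell>j)/\bar\ell$. Given this start, the law of $N_t^\infty$ is the same in both cases. The total variation distance is therefore at most

$$\sum_{j\le t/4}\big|u_{t-j-T}-1/\bar\ell\big|\,P(\ell>j)+\sum_{j>t/4}P(\ell>j).$$

Both sums are exponentially small in $t$. □

## Appendix B. Proof of Lemma 3

Fix $e\ge1$ and a nonzero $v$ supported in $I=[-e,e]$. Write $K=2e+1$, so that $r_e=3K$. We claim that, with all other biases fixed, $\phi(v)$ is an affine function of $\delta_e$ and

$$\operatorname{Re}\frac{\partial\phi(v)}{\partial\delta_e}\ge\frac{\pi_e}{\bar\ell}.\tag{8}$$

Given the layout, the expectation of $\chi_v(N)$ is a product over the packets that meet $I$. Consider the factor of a packet of level $e$.

Suppose first that $I$ misses its mask. Then $I$ meets at most $K\le m_e$ consecutive carriers of the packet. These avoid either the first $m_e$ carriers or the last $m_e$ carriers. By item 1 of Lemma 1, their payloads are jointly uniform even when $\mathbf a$ is uniform on $\ker Q_e$. So the factor does not depend on $\delta_e$.

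Suppose next that $I$ meets its mask. Since the burst is longer than $I$, the interval misses the carriers of this packet and meets no other mask of level $e$. The teeth of the mask are uniform with probability $1-\delta_e$ and zero with probability $\delta_e$. The product is therefore affine in $\delta_e$, with slope of modulus at most $2$. If $I$ lies inside the mask, the slope is $1$ when $v$ is nonzero at some tooth, and $0$ otherwise.

Each placement of a mask of level $e$ has probability $\pi_e/\bar\ell$. There are $3Kw-K+1$ placements containing $I$, and half of them put a tooth at a fixed nonzero coordinate of $v$. Fewer than $2K$ other placements meet $I$. Hence the real part of the total slope is at least

$$\frac{\pi_e}{\bar\ell}\Big(\frac{3Kw-K+1}2-4K\Big)\ge\frac{\pi_e}{\bar\ell},$$

which proves (8).

Now choose the biases independently, with $\delta_e$ uniform on $[0,\Delta_e]$, and put

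$$t_e=2^{-e-2}M^{-(2e+1)}\pi_e\Delta_e/\bar\ell.$$

Conditioning on the other biases and using (8) gives

$$P\big(|\phi(v)|\le t_e\big)\le2^{-e-1}M^{-(2e+1)}.$$

Summed over all nonzero $v$ supported in $[-e,e]$ and all $e\ge1$, these probabilities total at most $1/2$. So some choice of biases has $|\phi(v)|>t_e$ for all such $v$ and $e$. Also $\phi(0)=1$. For this choice the noise is invertible, and by (1) and (3),

$$\Gamma_e\le\frac1{t_e}=\frac{\bar\ell}{\varepsilon_0\eta}\,2^{2e+2}M^{2e+1+d_e}F(e)\le C^eF(e),$$

since $d_e\le5we$. □
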